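\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\MCov}{MCov}

\title{Mean field games with terminal constraints\\ on the conditional law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider mean field games with common noise in which the terminal conditional law of the state must belong to a closed convex set of probability measures on a compact set. The constraint may depend on the whole path of the common noise. It covers state, capacity and chance constraints, and the planning problem with a random target. The players control both volatilities at a quadratic cost and may also have a bounded drift control. They interact only through Lasry--Lions monotone costs. The running cost is smooth in the state, but no convexity in the state is required. Under a strict feasibility condition we prove that there is a unique equilibrium, adapted to the given noises, and that it is implemented by a price depending only on the terminal state and the common noise. For a deterministic initial state the condition holds in the whole interior of the feasible set, and for a large enough set of drifts it holds for every constraint. For the planning problem we obtain a sharp criterion. If almost every player starts in the interior of the region from which the convex hull of the target's support can be reached, a price exists if and only if the initial law and the target form an irreducible pair.
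\end{abstract}

{\small\noindent\textit{Keywords:} Mean field games, common noise, constraints in law, planning problem, volatility control.

\noindent\textit{AMS Mathematics Subject Classification 2020:} 49N80, 93E20, 49Q22, 60G44.}

\section{Introduction}

The theory of mean field games (MFGs) goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. It describes equilibria among many small players who interact through their distribution. Campi, Di Persio and Vardanyan \cite{CDV} recently considered MFGs with common noise in which each player controls her exposure to both noises and must end in a closed convex set. Following El Karoui, Peng and Quenez \cite{EPQ} and Ji and Zhou \cite{JZ}, they use the terminal state as the control. They obtain a maximum principle, and they prove existence for a scalar linear model without running cost.

In this paper we prove existence in every dimension, with nonconvex costs, and for terminal constraints that bear on the whole population. We have in mind $N$ players with states
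\[
dX^i_t=u^i_t\,dt+(\sigma+\alpha^i_t)\,dW^i_t+(\sigma_0+\beta^i_t)\,dW^0_t .
\]
The volatility controls $\alpha^i,\beta^i$ are unconstrained and have a quadratic cost. The drift $u^i$ lies in a compact convex set $U$, and the case $U=\{0\}$ corresponds to the controls of \cite{CDV}. The terminal distribution of the population has to lie in a convex set $\cC$ of measures, which may depend on the common noise $W^0$. Examples are
\[
\{m:m(D_0)=1\},\qquad \{m:m\le \kappa\},\qquad \{m:m(D_0)\ge 1-\varepsilon\},\qquad \{\nu\},
\]
for a random closed set $D_0$, a random capacity $\kappa$ and a random target $\nu$. Only the first of these can be enforced player by player. The others call for a price $p(x,W^0)$, charged to every player who ends at $x$. Formally letting $N\to\infty$, we look for a flow $\mu$ and a price $p$ with the following properties.
\begin{enumerate}
\item (Optimality) The representative player minimizes her cost, price included, given $\mu$.
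\item (Consistency) Her state satisfies $\mu_t=\cL(X_t\mid\cF^0_t)$.
\item (Constraint) The measure $\mu_T$ belongs to $\cC$ and maximizes $\int p\,dm$ over $m\in\cC$.
\end{enumerate}
Theorem \ref{main} gives existence and uniqueness for monotone costs under a strict feasibility condition. Theorem \ref{planning} treats the planning problem $\cC=\{\nu\}$. Under an interior condition on the initial law, it shows that solvability is equivalent to irreducibility, a static property that does not involve the costs. No regularity of the initial law or of the target is needed.

The following restrictions apply throughout. Terminal states lie in a compact set, the two volatility controls have the same quadratic cost, and the coefficients of the dynamics depend neither on the state nor on the measure. In particular our results do not contain the investment model of \cite{CDV}. We do not study the convergence of the $N$-player games.

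Without common noise, the planning problem was proposed by Lions and studied by Achdou, Camilli and Capuzzo-Dolcetta \cite{ACC}, by Porretta \cite{Por}, and in \cite{GMST,OPS}. Ren, Tan, Touzi and Yang \cite{RTTY} allow a controlled diffusion and path-dependent incentives. Cardaliaguet, M\'esz\'aros and Santambrogio \cite{CMS} obtain prices for density constraints in first order MFGs, and Daudin \cite{Dau} treats control problems with a terminal constraint in law. With common noise, Bertucci, Lasry and Lions \cite{BLL} consider a finite state planning problem. Bertucci \cite{Ber} studies the value function of a drift-controlled transport problem towards certain random targets.

The closest methods come from martingale transport. When $U=\{0\}$ and there is neither common noise nor a state cost, our planning problem asks for a Bass martingale \cite{BBHK}. Backhoff-Veraguas, Beiglb\"ock, Schachermayer and Tschiderer \cite{BBST} proved, for marginals with finite second moments, that one exists exactly when they are irreducible. Theorem \ref{planning} extends the compactly supported case of their result to games with random targets, by a different proof. Simultaneous control of drift and volatility, without common noise or interaction, is studied in \cite{HLMPT,HPT}.

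Our proof has three parts. A compactness argument gives a relaxed equilibrium. An exchange inequality for two players who share the same common noise then gives a multiplier for the initial condition, and with it the price. Finally, an exact identity for the cost shows that the first order conditions are sufficient without convexity, while a decoupling field shows that their solution is adapted to the given noises. The passage through weak solutions follows the spirit of Carmona, Delarue and Lacker \cite{CDL}. We also borrow the Legendre change of variables used in \cite{HT,HLMPT}, the decoupling method of \cite{MPY}, and the use of Koml\'os' theorem for dual sequences from \cite{BNT}.

Section 2 gives the setting and the backward formulation. Section 3 contains the characterization of optimal controls, the uniqueness result and the two existence theorems. Section 4 gives applications. Two technical lemmas are proved in the appendix.

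\section{Setting}

Let $\eta$ be an $\R^n$-valued random variable with law $\mu_0$, and let $W,W^0$ be Brownian motions of dimensions $n$ and $d$, all three independent. We write $(\cF_t)$ for the completed filtration they generate and $(\cF^0_t)$ for that of $W^0$. We identify $\cF^0_T$-measurable objects with Borel functions of the path $\omega$ of $W^0$, and we usually omit $\omega$. The space $\cP(E)$ of probability measures on $E$ carries the weak topology. We write $\ri$ for the relative interior and $s_U(y)=\max_{u\in U}u\cdot y$.

A control $c=(u,\alpha,\beta)$ is a progressively measurable process with values in $U\times\R^{n\times n}\times\R^{n\times d}$ such that $\E\int_0^T(|\alpha_t|^2+|\beta_t|^2)dt<\infty$. Its state is given by
\begin{equation}\label{state}
dX_t=u_t\,dt+(\sigma+\alpha_t)\,dW_t+(\sigma_0+\beta_t)\,dW^0_t,\qquad X_0=\eta .
\end{equation}
The control is \emph{admissible} if $X_T\in D$ a.s. The standing assumptions are as follows.

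\begin{enumerate}
\item[(A1)] The sets $D,U\subset\R^n$ are compact and convex, $0\in U$, the law $\mu_0$ has compact support, and $\sigma$ is invertible. We put $D'=D-TU$.
\item[(A2)] The function $L:U\to\R$ is continuous and strongly convex.
\item[(A3)] The functions $F:[0,T]\times\R^n\times\cP(D')\to\R$ and $\phi:D\times\cP(D)\to\R$ are continuous. Moreover $F$ is $C^2$ in $x$, and $F,F_x,F_{xx}$ are bounded.
\item[(A4)] The functions $F(t,\cdot,\cdot)$ and $\phi$ are Lasry--Lions monotone. That is, for all $m,m'$ we have $\int(\phi(x,m)-\phi(x,m'))\,(m-m')(dx)\ge0$, and likewise for $F$.
\item[(A5)] Each $\cC(\omega)$ is a nonempty closed convex subset of $\cP(D)$, and $S(q)=\max_{m\in\cC}\int q\,dm$ is Borel in $\omega$ for every $q\in C(D)$.
\end{enumerate}

A \emph{random measure} is a Borel map $\omega\mapsto\nu(\omega)\in\cP(D)$. It is a \emph{selection} if $\nu\in\cC$ a.s. Selections exist because $\cC$ has a Borel graph. A \emph{flow} is an $(\cF^0_t)$-progressive process with values in $\cP(D')$ and with $\mu_T\in\cP(D)$. A \emph{price} is a Borel function $p(x,\omega)\in[0,\infty]$ that is lower semicontinuous in $x\in D$. The cost of an admissible control is
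\[
J(c;\mu,p)=\E\Big[\int_0^T\Big(L(u_t)+\tfrac12|\alpha_t|^2+\tfrac12|\beta_t|^2+F(t,X_t,\mu_t)\Big)dt+\phi(X_T,\mu_T)+p(X_T)\,\Big|\,\eta\Big].
\]

\begin{defi}\label{sol}
A \emph{MFG solution} consists of an admissible control $c$, a flow $\mu$ and a price $p$ such that:
\begin{enumerate}
\item (Optimality) $J(c;\mu,p)<\infty$ a.s., and $J(c;\mu,p)\le J(c';\mu,p)$ a.s. for every admissible $c'$;
\item (Consistency) $\mu_t=\cL(X_t\mid\cF^0_t)$ for all $t\in[0,T]$;
\item (Constraint) $\mu_T\in\cC$ a.s., and $\int p\,d\nu\le\int p\,d\mu_T$ a.s. for every selection $\nu$.
\end{enumerate}
The price is \emph{integrable} if $\E[p(X_T)]<\infty$.
\end{defi}

There is also a notion that does not mention prices. A consistent pair $(c,\mu)$ is a \emph{constrained equilibrium} if $c$ minimizes $\E[J(\cdot\,;\mu,0)]$ over the admissible controls with $\cL(X_T\mid\cF^0_T)\in\cC$ a.s. For $\cC=\cP(D)$ this is the notion of \cite[Definition 2.1]{CDV}. By conditions 1 and 3, a MFG solution with integrable price is a constrained equilibrium.

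For a random measure $\nu$, let $R(\nu)$ be the compact convex set with support function
\begin{equation}\label{R}
s_\nu(y)=\E\Big[\max_{x\in\supp\nu}x\cdot y\Big]+T s_U(-y).
\end{equation}
It is the set of points from which one player can reach the convex hull of $\supp\nu$. We also put $\bar m(\nu)=\E\int x\,\nu(dx)$ and $M=\{\bar m(\nu):\nu\text{ a selection}\}$. The set $M$ is convex.

\begin{defi}\label{irr}
The pair $(\mu_0,\nu)$ is \emph{irreducible} if there is an $\cF_T$-measurable $\xi$ such that, a.s.,
\[
\cL(\xi\mid W^0)=\nu,\qquad \E[\xi\mid\eta]-\eta\in T\ri U,\qquad \nu\ll\cL(\xi\mid\eta,W^0).
\]
\end{defi}

Any conditional law given $(\eta,W^0)$ can be realized by using $W_T$ to randomize, so this is a condition on couplings only. For $U=\{0\}$ and deterministic $\nu$ it is equivalent to the irreducibility of \cite{BBST}; see Theorems 1.3 and D.1 there. Our strict feasibility condition, which is assumed only where stated, is the following.
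\begin{enumerate}
\item[(A6)] There is a selection $\nu^\sharp$ such that $(\mu_0,\nu^\sharp)$ is irreducible and $\supp\mu_0\subset\inte R(\nu^\sharp)$. Moreover $\E[\eta]\in\ri(M-TU)$.
\end{enumerate}
Simple sufficient conditions are given in Section 4.

As in \cite{CDV}, we now take the terminal state as a control. Put $B=\sigma W+\sigma_0W^0$ and, for a given flow,
\[
f(t,x)=F(t,x,\mu_t),\qquad g_0(x)=\tfrac12|x|^2+\phi(x,\mu_T).
\]

\begin{prop}\label{backward}
The map $c\mapsto(\xi,u)=(X_T,u)$ is a bijection from the admissible controls onto the pairs formed by a $D$-valued $\cF_T$-measurable $\xi$ and a $U$-valued progressive $u$ with $\E[\xi-\int_0^Tu_tdt\mid\eta]=\eta$. We have
\begin{equation}\label{X}
X_t=\E\Big[\xi-\int_t^Tu_s\,ds\,\Big|\,\cF_t\Big]\in D'.
\end{equation}
With $g=g_0+p$, the cost $J(c;\mu,p)$ differs by a fixed bounded function of $\eta$ from
\[
I(\xi,u)=\E\Big[g(\xi)-\xi\cdot B_T+\int_0^T\big(L(u_t)+u_t\cdot(B_t-X_t)+f(t,X_t)\big)dt\,\Big|\,\eta\Big].
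\]
\end{prop}

\begin{proof}
Formula \eqref{X} follows from \eqref{state}. Conversely, the martingale representation theorem determines $(\alpha,\beta)$ from \eqref{X}. Let $\Sigma=(\sigma,\sigma_0)$ and $\zeta=\Sigma+(\alpha,\beta)$. It\^o's formula gives
\begin{align*}
\E\Big[\int_0^T|\zeta_t|^2dt\,\Big|\,\eta\Big]&=\E\Big[|\xi|^2-2\int_0^TX_t\cdot u_t\,dt\,\Big|\,\eta\Big]-|\eta|^2,\\
\E\Big[\int_0^T\Sigma\cdot\zeta_t\,dt\,\Big|\,\eta\Big]&=\E\Big[\xi\cdot B_T-\int_0^Tu_t\cdot B_t\,dt\,\Big|\,\eta\Big].
\end{align*}
It remains to expand $\frac12|\zeta-\Sigma|^2$.
\end{proof}

\section{Existence of a MFG solution}

\subsection{FBSDE characterization of optimal controls}

Fix a flow $\mu$ and a price $p$ with $\E[\min_Dp]<\infty$. Since $\eta$ and $W^0$ are independent, this holds as soon as some control has finite cost. Subtracting the integrable variable $\min_Dg$ from $g$ changes $I$ by a constant, so we assume $\min_Dg=0$. Define
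\begin{gather*}
\psi_T(y)=\max_{x\in D}\{x\cdot y-g(x)\},\qquad \Theta(y)=\E[\psi_T(y)]+Ts_U(-y),\\
H(r)=\max_{u\in U}\{-u\cdot r-L(u)\},\qquad K(t,x,y)=f(t,x)-H(y-x).
\end{gather*}
The function $\psi_T$ is convex, uniformly Lipschitz and zero at $0$. Where it is differentiable, the maximum that defines it is attained only at $\nabla\psi_T(y)$. By (A2), the maximizer $\hat u(r)=-\nabla H(r)$ is unique and Lipschitz in $r$. Hence
\[
K_x=f_x(t,x)-\hat u(y-x)\qquad\text{and}\qquad K_y=\hat u(y-x)
\]
are bounded and Lipschitz in $(x,y)$. We call \emph{basis} any filtered probability space, with filtration $(\cG_t)$, on which $(W,W^0)$ is a $(\cG_t)$-Brownian motion. The next lemma is proved in the appendix.

\begin{lemma}\label{field}
There is an $(\cF^0_t)$-progressive field $\psi(t,y)$, of class $C^2$ in $y$ for $t<T$, with the following properties. Its gradient $v=\nabla\psi$ is bounded and satisfies $|\nabla v(t,y)|\le C(T-t)^{-1/2}$. The function $\psi(0,\cdot)$ is deterministic and $\psi(0,\cdot)-\Theta$ is bounded.

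On any basis, let $Y_t=Y_0+B_t-\int_0^t\gamma_sds$, where $Y_0$ is $\cG_0$-measurable and $\gamma$ is bounded and progressive. For $t>0$, the law of $Y_t$ given $\cG_0$ and $W^0$ is equivalent to Lebesgue measure. Moreover, with $v_t=v(t,Y_t)$,
\begin{align}
\E[\psi_T(Y_T)\mid\cG_0]&=\psi(0,Y_0)+\E\Big[\int_0^T\big(K(s,v_s,Y_s)-v_s\cdot\gamma_s\big)ds\,\Big|\,\cG_0\Big],\label{I1}\\
\E[\nabla\psi_T(Y_T)\mid\cG_t]&=v_t+\E\Big[\int_t^T\Big(K_y(s,v_s,Y_s)+\nabla v(s,Y_s)\big(K_x(s,v_s,Y_s)-\gamma_s\big)\Big)ds\,\Big|\,\cG_t\Big].\label{I2}
\end{align}
\end{lemma}

We write $\psi^*$ for the convex conjugate of $\psi$.

\begin{lemma}\label{coercive}
Let $\nu$ be a random measure such that, a.s., $\psi_T^*<\infty$ holds $\nu$-a.e. For every compact $E\subset\inte R(\nu)$ there are $\delta,r_0>0$ such that $\Theta(y)-x\cdot y\ge\delta|y|$ for all $x\in E$ and $|y|\ge r_0$.
\end{lemma}

\begin{proof}
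Choose $\delta$ with $s_\nu(e)\ge x\cdot e+2\delta$ for all $x\in E$ and $|e|=1$. As $r\to\infty$, the ratio $\psi_T(re)/r$ increases to a limit, which is at least $z\cdot e$ whenever $\psi_T^*(z)<\infty$. So $\Theta(re)/r$ increases to a limit which is at least $s_\nu(e)$. The claim follows by compactness of the unit sphere.
\end{proof}

The first order conditions for $I$ form the forward-backward system
\begin{equation}\label{FB}
\begin{cases}
dY_t=-K_x(t,X_t,Y_t)\,dt+dB_t,\qquad Y_0=h,\\[2pt]
X_t=\E\big[\xi-\int_t^Tu_s\,ds\mid\cG_t\big],\\[2pt]
\xi=\nabla\psi_T(Y_T),\qquad u_t=\hat u(Y_t-X_t).
\end{cases}
\end{equation}
As in \cite{CDV}, the adjoint equation runs forward, and $h$ is the multiplier of the constraint $X_0=\eta$.

\begin{theo}\label{SMP}
Assume \emph{(A1)--(A3)}.
\begin{enumerate}
\item[(i)] On any basis and for any $\cG_0$-measurable $h$, system \eqref{FB} has exactly one solution. It satisfies $X_t=v(t,Y_t)$ and is adapted to the filtration generated by $h,W,W^0$.
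\item[(ii)] (Sufficient condition) If $h=h(\eta)$ and $v(0,h)=\eta$, then this solution has finite cost and is the only optimal control.
\item[(iii)] (Necessary condition) Suppose that, a.s., $p<\infty$ holds $\nu$-a.e., for a random measure $\nu$ with $\mu_0(\inte R(\nu))=1$. Then there is an $h$ as in (ii). If $\supp\mu_0\subset\inte R(\nu)$, then also $\E[p(\xi)]<\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
(i) The equation
\begin{equation}\label{closed}
dY_t=-K_x(t,v(t,Y_t),Y_t)\,dt+dB_t,\qquad Y_0=h,
\end{equation}
has a bounded drift whose Lipschitz constant is integrable in time. It therefore has a unique solution, path by path. Put $\xi=\nabla\psi_T(Y_T)$ and $u_t=\hat u(Y_t-v_t)$. Then \eqref{I2} gives $X_t=v_t$, so \eqref{FB} holds.

For uniqueness we prove slightly more. Let $Y=h+B-\int_0^\cdot\gamma_sds$, suppose that the last two lines of \eqref{FB} hold, and suppose that
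\begin{equation}\label{near}
|\gamma_t-K_x(t,v_t,Y_t)|\le C|X_t-v_t|.
\end{equation}
Since $u_s=K_y(s,X_s,Y_s)$, identity \eqref{I2} yields
\[
\E|X_t-v_t|\le C\int_t^T(T-s)^{-1/2}\,\E|X_s-v_s|\,ds .
\]
Both processes are bounded, so Gronwall's lemma gives $X_t=v_t$. Hence $Y$ solves \eqref{closed}.

(ii) Let $(\xi,u)$ be any admissible control, with state $X$. We attach to it the solution $Y$ of
\[
Y_t=h+B_t-\int_0^t\gamma_s\,ds,\qquad \gamma_t=\int_0^1K_x\big(t,v_t+\theta(X_t-v_t),Y_t\big)\,d\theta,\qquad v_t=v(t,Y_t).
\]
This equation is uniquely solvable for the same reason as \eqref{closed}. The drift $\gamma$ satisfies \eqref{near}, and it is chosen so that
\begin{equation}\label{mv}
K(t,X_t,Y_t)-\gamma_t\cdot X_t=K(t,v_t,Y_t)-\gamma_t\cdot v_t .
\end{equation}
With $\Gamma_t=\int_0^t\gamma_sds$, Fubini's theorem and \eqref{X} give
\begin{equation}\label{fubini}
\E\Big[\xi\cdot\Gamma_T-\int_0^Tu_t\cdot\Gamma_t\,dt\,\Big|\,\eta\Big]=\E\Big[\int_0^T\gamma_t\cdot X_t\,dt\,\Big|\,\eta\Big].
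\end{equation}
Substitute $B=Y-h+\Gamma$ in $I$, and apply \eqref{fubini}, \eqref{mv} and \eqref{I1} in turn. We obtain
\begin{equation}\label{identity}
\begin{aligned}
I(\xi,u)=h\cdot\eta-\psi(0,h)&+\E\big[g(\xi)+\psi_T(Y_T)-\xi\cdot Y_T\mid\eta\big]\\
&+\E\Big[\int_0^T\big(L(u_t)+u_t\cdot(Y_t-X_t)+H(Y_t-X_t)\big)dt\,\Big|\,\eta\Big].
\end{aligned}
\end{equation}
Both expectations are nonnegative. They vanish if and only if $\xi=\nabla\psi_T(Y_T)$ and $u=\hat u(Y-X)$. By the proof of (i), this happens exactly for the solution of \eqref{FB}. That solution is admissible because $X_0=v(0,h)=\eta$.

(iii) We have $\psi_T^*\le g$ on $D$. By Lemmas \ref{field} and \ref{coercive}, the function $y\mapsto\psi(0,y)-x\cdot y$ is coercive, locally uniformly in $x\in\inte R(\nu)$. A measurable minimizer $h(x)$ satisfies $v(0,h(x))=x$. If $\supp\mu_0\subset\inte R(\nu)$, then $h(\eta)$ is bounded. The optimal cost in \eqref{identity} is then bounded, and so $\E[p(\xi)]<\infty$.
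\end{proof}

\subsection{On the uniqueness of the MFG solution}

\begin{prop}\label{unique}
Assume \emph{(A1)--(A5)} and that $\mu_0(\inte R(\nu))=1$ for some selection $\nu$. If $(c,\mu,p)$ is a MFG solution with integrable price, then $(c,\mu)$ is the only constrained equilibrium.
\end{prop}

\begin{proof}
Let $(c',\mu')$ be a constrained equilibrium. The two quantities
\[
\E[J(c';\mu,0)-J(c;\mu,0)]\qquad\text{and}\qquad\E[J(c;\mu',0)-J(c';\mu',0)]
\]
are nonnegative. By consistency and (A4), their sum is nonpositive, so both vanish. Condition 3 of Definition \ref{sol} gives $\E[p(X'_T)]\le\E[p(X_T)]$. Hence $\E[J(c';\mu,p)]\le\E[J(c;\mu,p)]<\infty$, and $c'$ is optimal for $(\mu,p)$. The same condition gives $\int p\,d\nu<\infty$ a.s. Therefore $c'=c$ by Theorem \ref{SMP} (ii) and (iii).
\end{proof}

\subsection{Existence of an equilibrium and of its price}

\begin{theo}\label{main}
Under \emph{(A1)--(A6)} there is a MFG solution $(c,\mu,p)$ with integrable price, and $(c,\mu)$ is the only constrained equilibrium.
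\end{theo}

\begin{theo}\label{planning}
Assume \emph{(A1)--(A4)}. Let $\cC=\{\nu\}$ for a random measure $\nu$ with $\mu_0(\inte R(\nu))=1$. Then a MFG solution exists if and only if $(\mu_0,\nu)$ is irreducible. If $\supp\mu_0\subset\inte R(\nu)$, then every solution has an integrable price, and all solutions have the same control and flow.
\end{theo}

\begin{rem}
We do not claim uniqueness without the last condition. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} show that different Bass martingales can have the same marginals.
\end{rem}

We first relax the game. Consider the canonical space of the variables $(\eta,W,W^0,u,X,\xi)$. Here $u\in L^2([0,T];U)$ with the weak topology, $X\in L^2([0,T];D')$ with the norm topology, and $\xi\in D$. Let $\cG_t$ be generated by $\eta$ and by $W_s$, $W^0_s$, $\int_0^su_rdr$, $\int_0^sX_rdr$ for $s\le t$. Let $\mathfrak P$ be the set of laws under which
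\begin{enumerate}
\item[(R1)] $\eta\sim\mu_0$, and $(W,W^0)$ is a $(\cG_t)$-Brownian motion;
\item[(R2)] $\E[\xi-\int_0^Tu_sds\mid\eta]=\eta$, and $X_t=\E[\xi-\int_t^Tu_sds\mid\cG_t]$ for a.e. $t$;
\item[(R3)] $\cL(\xi\mid W^0)\in\cC$ a.s.
\end{enumerate}
For $P\in\mathfrak P$, let $\mu^P_T$ be the law of $\xi$ given $W^0$ and, for a.e. $t$, let $\mu^P_t$ be the law of $X_t$ given $W^0$. By (R1), $\mu^P$ has a version which is a flow. Let $\Lambda(P,P')$ be the expectation under $P'$ of the random variable inside $I$, for the flow $\mu^P$ and $g=g_0$. The following lemma is proved in the appendix.

\begin{lemma}\label{relaxed}
If $\mathfrak P\neq\emptyset$, there is $\hat P\in\mathfrak P$ with $\Lambda(\hat P,\hat P)\le\Lambda(\hat P,P')$ for all $P'\in\mathfrak P$.
\end{lemma}

\begin{proof}[Proof of Theorems \ref{main} and \ref{planning}]
In Steps 1--4 we only assume that $(\mu_0,\nu^\sharp)$ is irreducible for a selection $\nu^\sharp$ with $\inte R(\nu^\sharp)\ne\emptyset$. Let $\xi^\sharp$ be as in Definition \ref{irr}, and put $u^\sharp(\eta)=(\E[\xi^\sharp\mid\eta]-\eta)/T\in\ri U$. This pair is admissible, so $\mathfrak P\ne\emptyset$. We work under the law $\hat P$ of Lemma \ref{relaxed}, and we define $f$ and $g_0$ from $\mu=\mu^{\hat P}$.

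\medskip\noindent\textbf{Step 1: Linearization.}
Consider pairs $(\xi',u')$, where $u'$ is a $U$-valued progressive process and $\xi'$ is a $D$-valued variable given by a kernel on the canonical space. We call such a pair a \emph{competitor} if
\[
\E\Big[\xi'-\int_0^Tu'_t\,dt\,\Big|\,\eta\Big]=\eta\qquad\text{and}\qquad\cL(\xi'\mid W^0)\in\cC .
\]
Both $(\xi,u)$ and $(\xi^\sharp,u^\sharp)$ are competitors, where $\xi^\sharp$ is drawn from its law given $(\eta,W^0)$. Put
\begin{gather*}
\gamma_t=f_x(t,X_t)-u_t,\qquad Z_t=B_t-\int_0^t\gamma_s\,ds,\\
V(\xi',u')=\E\Big[Z_T\cdot\xi'-g_0(\xi')-\int_0^T\big(L(u'_t)+u'_t\cdot(Z_t-X_t)\big)dt\Big].
\end{gather*}
We claim that $(\xi,u)$ maximizes $V$ among competitors.

Given a competitor, let $X'_t=\E[\xi'-\int_t^Tu'_sds\mid\cG_t]$. Using an independent coin, let $\xi^\theta$ equal $\xi'$ with probability $\theta$ and $\xi$ otherwise. Let $u^\theta=u+\theta(u'-u)$ and $X^\theta=X+\theta(X'-X)$. These processes are $(\cG_t)$-adapted, so the law of $(\eta,W,W^0,u^\theta,X^\theta,\xi^\theta)$ belongs to $\mathfrak P$. Apply Lemma \ref{relaxed}, use the convexity of $L$, divide by $\theta$ and let $\theta\to0$. This gives
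\begin{align*}
0\le\E\Big[&g_0(\xi')-g_0(\xi)-(\xi'-\xi)\cdot B_T\\
&+\int_0^T\big(L(u'_t)-L(u_t)+(u'_t-u_t)\cdot(B_t-X_t)+\gamma_t\cdot(X'_t-X_t)\big)dt\Big].
\end{align*}
By the computation in \eqref{fubini}, the right-hand side equals $V(\xi,u)-V(\xi',u')$.

\medskip\noindent\textbf{Step 2: Duality.}
Let $h=h(\eta)$ be bounded and Borel, and let $q$ be a Borel map from the paths of $W^0$ to $C(D)$ with finitely many values. Consider
\[
V(\xi',u')+\E\Big[h\cdot\Big(\xi'-\int_0^Tu'_t\,dt-\eta\Big)\Big]+\E[S(q)-q(\xi')].
\]
Its infimum over $(h,q)$ is $V(\xi',u')$ for a competitor and $-\infty$ for any other pair. It is convex in $(h,q)$. It is concave and upper semicontinuous on the set of all pairs, which is compact for the weak topologies of kernels and of $L^2$. Its maximum over that set is the convex functional
\[
\Phi(h,q)=\E\Big[\psi_q(Z_T+h)+\int_0^TH(Z_t+h-X_t)\,dt-h\cdot\eta+S(q)\Big],
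\]
where $\psi_q(y)=\max_{x\in D}\{x\cdot y-g_0(x)-q(x)\}$. The minimax theorem \cite{Fan53} and Step 1 give $\inf\Phi=V(\xi,u)$. For every competitor, with $\nu'=\cL(\xi'\mid W^0)$, we have
\begin{equation}\label{gaps}
\Phi(h,q)-V(\xi',u')=\E[G(\xi')]+\E[G'(u')]+\E\Big[S(q)-\int q\,d\nu'\Big],
\end{equation}
where
\begin{align*}
G(\xi')&=\psi_q(Z_T+h)+g_0(\xi')+q(\xi')-(Z_T+h)\cdot\xi',\\
G'(u')&=\int_0^T\big(H(Z_t+h-X_t)+L(u'_t)+u'_t\cdot(Z_t+h-X_t)\big)dt .
\end{align*}
The three variables on the right of \eqref{gaps} are nonnegative. Take a minimizing sequence $(h_k,q_k)$, and write $G_k,G_k'$ for the corresponding gaps. The three expectations tend to zero for $(\xi,u)$ and stay bounded for $(\xi^\sharp,u^\sharp)$.

\medskip\noindent\textbf{Step 3: The multiplier.}
Let $\Pi$ be the orthogonal projection onto the span of $U$. Since $u^\sharp(x)\in\ri U$, there is a measurable $\rho(x)\in(0,1]$ with $H(r)+u^\sharp(x)\cdot r\ge\rho(x)|\Pi r|-C$ for all $r$. The bound on $\E[G'_k(u^\sharp)]$ therefore gives
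\begin{equation}\label{b1}
\sup_k\int\rho\,|\Pi h_k|\,d\mu_0<\infty .
\end{equation}

Now take two copies $(\eta^i,Z^i_T,\xi^i)$, $i=1,2$, of $(\eta,Z_T,\xi^\sharp)$ which are conditionally independent given $W^0$. Then $\eta^1,\eta^2,W^0$ are independent, and the two copies share the function $\psi_{q_k}$. In the maximum that defines this function, test each copy with the terminal state of the other. The terms $g_0+q_k$ cancel, and we get
\[
G^1_k(\xi^1)+G^2_k(\xi^2)\ge\big(Z_T^1+h_k(\eta^1)-Z_T^2-h_k(\eta^2)\big)\cdot(\xi^2-\xi^1).
\]
The left-hand side is nonnegative and bounded in $L^1$. Hence
\begin{equation}\label{b2}
\sup_k\E\Big[\big((h_k(\eta^1)-h_k(\eta^2))\cdot(\xi^2-\xi^1)\big)^+\Big]<\infty .
\end{equation}
Define the weight
\[
w(x,x')=\min_{|e|=1}\Big\{\E\big[(e\cdot(\xi^2-\xi^1))^+\mid\eta^1=x,\eta^2=x'\big]+\min(\rho(x),\rho(x'))\,|\Pi e|\Big\}.
\]
We claim that $w>0$ $\mu_0\otimes\mu_0$-a.e. For almost every $(x,x')$, the conditional law of $(\xi^1,\xi^2)$ given $W^0$ a.s. dominates $\nu^\sharp\otimes\nu^\sharp$. Suppose that the bracket vanishes at $e$. Then $\Pi e=0$, and $z\mapsto e\cdot z$ is a.s. constant on $\supp\nu^\sharp$. By \eqref{R}, $s_{\nu^\sharp}(e)+s_{\nu^\sharp}(-e)=0$, which contradicts $\inte R(\nu^\sharp)\ne\emptyset$.

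By \eqref{b1} and \eqref{b2}, the functions $w(x,x')(h_k(x)-h_k(x'))$ and $\rho(x')\Pi h_k(x')$ are bounded in $L^1(\mu_0\otimes\mu_0)$. By Koml\'os' theorem \cite{Kom}, the Ces\`aro means of a subsequence converge a.e. to finite limits. Since $\Phi$ is convex, we may replace $(h_k,q_k)$ by the corresponding means. Fix $x'$ for which the convergence holds for a.e. $x$, and put $\lambda_k=h_k(x')-\Pi h_k(x')$. Then
\[
\lambda_k\perp U\qquad\text{and}\qquad h_k-\lambda_k\to h\quad\mu_0\text{-a.e.}
\]
for a finite Borel function $h$.

\medskip\noindent\textbf{Step 4: A strong solution.}
Put $Y=h(\eta)+Z$. Along a subsequence, $G_k(\xi)\to0$ and $G_k'(u)\to0$ a.s. Translation by $\lambda_k$ does not change $G'_k$, so in the limit $u_t=\hat u(Y_t-X_t)$. In particular $\gamma_t=K_x(t,X_t,Y_t)$.

Let $\psi_k(y)=\psi_{q_k}(y+\lambda_k)-\psi_{q_k}(\lambda_k)$ and $Y^k=Z_T+h_k-\lambda_k$. The functions $\psi_k$ are convex, vanish at $0$ and have subgradients in $D$. Since $\psi_{q_k}^*\le g_0+q_k$ on $D$, every competitor satisfies
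\begin{equation}\label{fenchel}
0\le\psi_k(Y^k)+\psi_k^*(\xi')-Y^k\cdot\xi'\le G_k(\xi').
\end{equation}
Condition on a typical path of $W^0$, and let $\chi$ be a locally uniform cluster point of $(\psi_k)$. By \eqref{fenchel}, $\xi\in\partial\chi(Y_T)$ conditionally a.s. By Lemma \ref{field}, whose statement on the law of $Y_T$ does not involve the price, $Y_T$ has a positive conditional density. So $\nabla\chi$ is determined a.e., and $\chi$ is unique. Thus $\psi_k$ converges a.s. to a function $\psi_T$, which is therefore measurable. Moreover,
\begin{equation}\label{limit}
\xi=\nabla\psi_T(Y_T)\qquad\text{and}\qquad\psi_k^*(\xi)\to\psi_T^*(\xi)\quad\text{a.s.}
\end{equation}

The function $g=\psi_T^*$ is lower semicontinuous, has minimum $0$, and is infinite outside $D$. Up to a constant it equals $g_0+p^0$ for the price
\[
p^0=\psi_T^*-g_0+\sup|g_0| .
\]
We have shown that $(X,Y,\xi,u)$ solves \eqref{FB} for this price. By Theorem \ref{SMP}(i) it is an adapted function of $(\eta,W,W^0)$, and by (R2) we have $v(0,h)=\eta$. It therefore defines an admissible control $c$ on the original space. This control is optimal for $(\mu,p^0)$ by Theorem \ref{SMP}(ii). Consistency holds after changing $\mu$ on a null set of times in $[0,T)$, and $\mu_T\in\cC$ by (R3).

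If $\cC=\{\nu\}$, the rest of condition 3 is trivial. This proves the existence part of Theorem \ref{planning}.

\medskip\noindent\textbf{Step 5: The constraint condition under (A6).}
We first show that $\psi_k^*(\xi)$ converges in $L^1$. By Fatou's lemma, $\liminf_kG_k(\xi^\sharp)<\infty$ a.s. Since $\psi_T^*\le\liminf_k\psi_k^*$, inequality \eqref{fenchel} gives $\psi_T^*(\xi^\sharp)<\infty$ a.s. So Lemma \ref{coercive} applies with $\nu^\sharp$ and $E=\supp\mu_0$. The convex functions $\Theta_k(y)=\E[\psi_k(y)]+Ts_U(-y)$ vanish at $0$ and converge locally uniformly to $\Theta$. Hence, for large $k$,
\[
\Theta_k(y)-x\cdot y\ge\tfrac\delta2|y|\qquad\text{for }x\in\supp\mu_0,\ |y|\ge r_0 .
\]
Up to a constant that does not depend on $\tilde h$, we have $\Phi(\lambda_k+\tilde h,q_k)=\E[\Xi_k(\eta,\tilde h(\eta))]$, where
\[
\Xi_k(x,y)=\E\Big[\psi_k(Z_T+y)+\int_0^TH(Z_t+y-X_t)\,dt\,\Big|\,\eta=x\Big]-x\cdot y .
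\]
The variable $\eta$ is independent of $(W,W^0)$, and $\gamma$ and $X$ are bounded. Therefore $\Xi_k(x,y)$ differs from $\Theta_k(y)-x\cdot y$ by a uniformly bounded amount. So there is $r$ with $\Xi_k(x,y)\ge\Xi_k(x,0)$ for $|y|>r$ and large $k$.

Put $\tilde h_k=(h_k-\lambda_k)\mathbf 1_{\{|h_k-\lambda_k|\le r\}}$. Then $(\lambda_k+\tilde h_k,q_k)$ is again a minimizing sequence. Inequality \eqref{fenchel} for this sequence, whose gaps we call $\tilde G_k$, gives
\[
0\le\psi_k^*(\xi)\le\tilde G_k(\xi)+C(|Z_T|+r),\qquad \E[\tilde G_k(\xi)]\to0 .
\]
Hence the convergence in \eqref{limit} holds in $L^1$.

Now let $\nu$ be any selection. We have $\int(\psi_{q_k}^*-g_0)\,d\nu\le S(q_k)$ and $q_k(\xi)\le(\psi_{q_k}^*-g_0)(\xi)+G_k(\xi)$. Also $\psi_{q_k}^*(x)=\psi_k^*(x)+\lambda_k\cdot x-\psi_{q_k}(\lambda_k)$. With \eqref{gaps}, this yields
\begin{equation}\label{slack}
\E\int\big(\psi_k^*(x)-g_0(x)+\lambda_k\cdot x\big)\,(\nu-\mu_T)(dx)\le\Phi(h_k,q_k)-V(\xi,u)\longrightarrow0 .
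\end{equation}
Let $N=M-TU-\E[\eta]$. Since $\bar m(\mu_T)-\E[\eta]\in TU$ and $\lambda_k\perp U$, the linear term in \eqref{slack} equals $\lambda_k\cdot(\bar m(\nu)-Tu'-\E[\eta])$ for any $u'\in U$. The other terms are bounded below, uniformly in $k$ and $\nu$. Hence $\sup_k\sup_{z\in N}\lambda_k\cdot z<\infty$.

By (A6), $0\in\ri N$. So the projections of $\lambda_k$ onto the span of $N$ are bounded, and they may replace $\lambda_k$ in \eqref{slack}. They are orthogonal to $U$, because that span contains $U$. Let $\lambda$ be a cluster point, and put $p=p^0+\lambda\cdot x+\max_{z\in D}|\lambda\cdot z|$. Fatou's lemma in \eqref{slack} gives
\[
\E\int p\,d\nu\le\E\int p\,d\mu_T<\infty .
\]
Applying this to the selections $\nu\mathbf 1_A+\mu_T\mathbf 1_{A^c}$, $A\in\cF^0_T$, gives condition 3. Finally, $\E[\lambda\cdot X'_T\mid\eta]=\lambda\cdot\eta$ for every admissible control, so $c$ is still optimal for $p$. Together with Proposition \ref{unique}, this proves Theorem \ref{main}.

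\medskip\noindent\textbf{Step 6: End of the proof of Theorem \ref{planning}.}
Let $(c,\mu,p)$ be any solution for $\cC=\{\nu\}$. Its cost is finite, so $p<\infty$ holds $\nu$-a.e. By Theorem \ref{SMP}, $c$ is given by \eqref{FB}. Given $(\eta,W^0)$, the law of $Y_T$ is equivalent to Lebesgue measure. So the null sets of $\cL(\xi\mid\eta,W^0)$ are those of the image of Lebesgue measure under $\nabla\psi_T$. They do not depend on $\eta$, and hence $\cL(\xi\mid\eta,W^0)$ is equivalent to $\nu$.

It remains to show that $\bar u(x)=T^{-1}\E[\int_0^Tu_tdt\mid\eta=x]$ lies in $\ri U$ for a.e. $x$. If it does not, there is $e$ such that, given $\eta=x$,
\[
e\cdot u_t=\max_{u'\in U}e\cdot u'>\min_{u'\in U}e\cdot u'\qquad\text{a.e.}
\]
But $e\cdot\hat u(se+b)\to\min_{u'\in U}e\cdot u'$ as $s\to\infty$, uniformly for bounded $b$. Since $X$ is bounded and $Y_t$ has full conditional support, this contradicts $u_t=\hat u(Y_t-X_t)$. Thus $(\mu_0,\nu)$ is irreducible.

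The last assertion of the theorem follows from Theorem \ref{SMP}(iii) and Proposition \ref{unique}.
\end{proof}

\section{Application to state constraints and random targets}

We assume (A1)--(A5) throughout this section.

\paragraph{General constraints.}
If $\eta=a$ is deterministic, Proposition \ref{backward} shows that the constraint can be met if and only if $a\in M-TU$.

\begin{cor}\label{cases}
The conclusions of Theorem \ref{main} hold in each of the following cases:
\begin{enumerate}
\item[(a)] $\eta=a$ is deterministic and $a\in\inte(M-TU)$;
\item[(b)] $D-\supp\mu_0\subset T\inte U$, whatever the constraint $\cC$.
\end{enumerate}
\end{cor}

\begin{proof}
(a) Relative interiors commute with sums, so $a=m-T\bar u$ with $m\in\ri M$ and $\bar u\in\ri U$. Choose selections $\nu_j$ whose means $\bar m(\nu_j)$ are the vertices of a simplex $\Delta$ with barycentre $m$ and with the same affine hull as $M$. Let $\nu^\sharp$ be their average. Any $\xi$ with conditional law $\nu^\sharp$ satisfies Definition \ref{irr}. Since $\supp\nu_j\subset\supp\nu^\sharp$, the set $R(\nu^\sharp)$ contains $\Delta-TU$, which is a neighbourhood of $a$. So (A6) holds.

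(b) Take any selection $\nu^\sharp$, and take $\xi$ with $\cL(\xi\mid\eta,W^0)=\nu^\sharp$. The support of $\mu_0$ lies in the open convex set $\bar m(\nu^\sharp)-T\inte U$. This set is contained in both $R(\nu^\sharp)$ and $M-TU$, and (A6) follows.
\end{proof}

Take $U=\{0\}$ and $\cC=\cP(D)$ in (a). We obtain a unique equilibrium in the sense of \cite{CDV} for every $a\in\inte D$, in any dimension and with common noise. For example, one may take $F(t,x,m)=F_0(x)+(k*m)(x)$, where $F_0$ is any function in $C^2_b$ and $k\in C_b^2$ is positive definite. The same corollary applies to random nonconvex sets $D_0\subset D$ and to the capacity and chance constraints of the introduction.

\paragraph{Random targets.}
We say that $\nu$ is \emph{reachable} from $\eta$ if some admissible control has $\cL(X_T\mid\cF^0_T)=\nu$. Let $\MCov(m,m')$ be the largest value of $\E[\zeta\cdot\zeta']$ over $\zeta\sim m$ and $\zeta'\sim m'$. The first part of the next result is a version of Strassen's theorem. The second shows that, under its assumptions, an arbitrarily small contraction of the initial law turns reachability into unique solvability.

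\begin{prop}
Let $\cC=\{\nu\}$ and $m=\bar m(\nu)$.
\begin{enumerate}
\item[(i)] The target $\nu$ is reachable from $\eta$ if and only if, for every bounded Borel $h$,
\[
\E[h(\eta)\cdot\eta]\le\E\big[\MCov(\cL(h(\eta)),\nu)\big]+T\,\E[s_U(-h(\eta))].
\]
\item[(ii)] Let $0\in\ri U$ and $\inte R(\nu)\ne\emptyset$. Suppose that $\nu$ is reachable from $\eta'$, where $\eta=\theta\eta'+(1-\theta)m$ and $0<\theta<1$. Then the planning problem started from $\eta$ has a solution, whose control and flow are unique.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Consider the variables $\E[\xi\mid\eta]-T\bar u(\eta)$, where $\cL(\xi\mid W^0)=\nu$ and $\bar u$ is $U$-valued. They form a convex weakly compact subset of $L^2(\mu_0)$. By Proposition \ref{backward}, $\nu$ is reachable if and only if $\eta$ belongs to this set. Choosing optimal couplings measurably in $W^0$ shows that its support function is the right-hand side above. The claim follows by separation.

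(ii) Let $\xi'$ reach $\nu$ from $\eta'$, and take $\xi$ with
\[
\cL(\xi\mid\eta,W^0)=\theta\,\cL(\xi'\mid\eta,W^0)+(1-\theta)\nu .
\]
Then $\E[\xi\mid\eta]-\eta\in\theta TU\subset T\ri U$, so $(\mu_0,\nu)$ is irreducible. If $s_\nu(y)=m\cdot y$, then $y\perp U$ and $x\mapsto x\cdot y$ is a.s. constant on $\supp\nu$, which forces $y=0$. Hence $m\in\inte R(\nu)$. Since $\eta'\in R(\nu)$ a.s., we get $\supp\mu_0\subset\inte R(\nu)$, and Theorem \ref{planning} applies.
\end{proof}

We end with two examples in which $U=\{0\}$. First let $n=2$, and let $\nu=\frac12(\delta_{e_i}+\delta_{-e_i})$, where the index $i\in\{1,2\}$ is a fair coin determined by $W^0$. Then $R(\nu)=[-\frac12,\frac12]^2$. Giving the points $\pm e_i$ the probabilities $\frac12\pm\eta_i$ shows that every centred law on the open square forms an irreducible pair with $\nu$. The planning problem is therefore solvable from all these laws.

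Next let $n=1$, let $\mu_0=\frac12(\delta_{-1}+\delta_1)$, and let $\nu$ be uniform on $[-2,2]$. This target is reachable, and $\supp\mu_0\subset\inte R(\nu)$. However, the equality $\E|\xi|=\E|\eta|$ prevents any player from ending on the other side of the origin, so the pair is not irreducible. By Theorem \ref{planning}, no price implements this target, for any costs satisfying (A3) and (A4).

\appendix
\section{Proofs of Lemmas \ref{field} and \ref{relaxed}}

\begin{proof}[Proof of Lemma \ref{field}]
Let $\omega\oplus_tW^0$ be the path that follows $\omega$ up to time $t$ and then has the increments of $W^0$. For $t<s$, put
\[
Q_{t,s}\chi(y,\omega)=\E\big[\chi(y+B_s-B_t,\ \omega\oplus_tW^0)\big].
\]
Given $W^0$, this is a convolution with a nondegenerate Gaussian law. Hence $Q_{t,s}\chi$ is smooth in $y$ when $\chi$ is bounded or Lipschitz, and
\begin{equation}\label{smooth}
|\nabla Q_{t,s}\chi|\le\min\Big\{\frac{C\sup|\chi|}{\sqrt{s-t}},\ \mathrm{Lip}(\chi)\Big\},\qquad
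|\nabla^2Q_{t,s}\chi|\le\frac{C\,\mathrm{Lip}(\chi)}{\sqrt{s-t}} .
\end{equation}

\emph{Construction.} For a bounded Borel field $v$, put $K^v_s(y)=K(s,v(s,y),y)$ and
\[
(\mathcal Tv)(t)=\nabla Q_{t,T}\psi_T-\int_t^T\nabla Q_{t,s}K^v_s\,ds .
\]
The function $K^v_s$ is the sum of the Lipschitz function $-H$ and a bounded function, and $|K^v-K^{v'}|\le C|v-v'|$. By \eqref{smooth}, $\mathcal T$ preserves bounded fields. For large $\kappa$ it is a contraction in the norm $\sup e^{-\kappa(T-t)}|v(t,y,\omega)|$. Let $v$ be its fixed point. Again by \eqref{smooth},
\[
\mathrm{Lip}(\mathcal Tv(t))\le\frac C{\sqrt{T-t}}+C\int_t^T\frac{\mathrm{Lip}(v(s))}{\sqrt{s-t}}\,ds .
\]
Splitting the integral at its midpoint gives
\[
\int_t^T\frac{e^{-\kappa(s-t)}}{\sqrt{(s-t)(T-s)}}\,ds\le\frac {C'}{\sqrt{\kappa(T-t)}} .
\]
For large $\kappa$, the bound $\mathrm{Lip}(v(t))\le2Ce^{\kappa(T-t)}(T-t)^{-1/2}$ is therefore preserved by $\mathcal T$, and it holds for the fixed point. Define
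\begin{equation}\label{mild}
\psi(t)=Q_{t,T}\psi_T-\int_t^TQ_{t,s}K^v_s\,ds .
\end{equation}
Then $\nabla\psi=v$, and $\psi(t,\cdot)$ is $C^2$ by \eqref{smooth} and dominated convergence. The functions $v$, $f$ and $H(r)-s_U(-r)$ are bounded, and $\psi_T$ and $H$ are Lipschitz. So \eqref{mild} shows that $\psi(0,\cdot)-\Theta$ is bounded.

\emph{The identities.} On any basis, $W$ is a Brownian motion for the filtration $\cG_t\vee\sigma(W^0)$. By Girsanov's theorem there is an equivalent probability under which $\sigma^{-1}(Y-Y_0-\sigma_0W^0)$ is a Brownian motion for this filtration. This proves the assertion on the law of $Y_t$.

For the rest we may localize and assume that $Y_0$ is bounded. If $\chi$ is bounded, or Lipschitz with $\chi(0,\cdot)$ bounded, we claim that
\begin{equation}\label{duhamel}
\E[\chi(Y_s)\mid\cG_t]=Q_{t,s}\chi(Y_t)-\E\Big[\int_t^s\nabla Q_{r,s}\chi(Y_r)\cdot\gamma_r\,dr\,\Big|\,\cG_t\Big].
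\end{equation}
For a fixed path $\omega$, let $\chi_r(y)=\E[\chi(y+\sigma(W_s-W_r)+\sigma_0(\omega_s-\omega_r),\omega)]$. As a function of $(r,y-\sigma_0\omega_r)$ it solves the backward heat equation. By It\^o's formula in the enlarged filtration,
\[
\chi_r(Y_r)+\int_t^r\nabla\chi_{r'}(Y_{r'})\cdot\gamma_{r'}\,dr'
\]
is a martingale on $[t,s)$. As $r\uparrow s$, we have $\chi_r(Y_r)\to\chi(Y_s)$ a.s., by martingale convergence under the Girsanov measure. The convergence is dominated. Since $\E[\chi_r(Y_r)\mid\cG_r]=Q_{r,s}\chi(Y_r)$, and similarly for the gradient, conditioning on $\cG_t$ gives \eqref{duhamel}.

Apply \eqref{duhamel} to $\psi_T$ and to each $K^v_s$, and combine the results as in \eqref{mild}. This gives \eqref{I1}. Doing the same with the components of $\nabla\psi_T$ and of $\nabla K^v_s=K_y+\nabla v\,K_x$ gives \eqref{I2}. Here we use that $\nabla v$ is symmetric. Fubini's theorem applies because $(s-r)^{-1/2}(T-s)^{-1/2}$ is integrable on $\{0<r<s<T\}$.
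\end{proof}

\begin{proof}[Proof of Lemma \ref{relaxed}]
\emph{Compactness.} Condition (R1) and the first part of (R2) define closed convex sets of laws. The second part of (R2) is equivalent to
\[
\E\Big[\chi\int_t^{t'}\Big(X_s-\xi+\int_s^Tu_r\,dr\Big)ds\Big]=0
\]
for all $t<t'$ and all bounded continuous $\cG_t$-measurable $\chi$. This condition is closed and convex too. Condition (R3) is equivalent to $\E[q(\xi)]\le\E[S(q)]$ for all $q$ as in Step 2. The law of $W^0$ is fixed on $\mathfrak P$. So expectations of bounded functions that are Borel in $W^0$ and continuous in the other variables are continuous in the law \cite{JM}. Hence $\mathfrak P$ is closed and convex.

Under (R2), $X$ is the sum of a bounded martingale and a Lipschitz process. Therefore
\[
\E\int_0^{T-\varepsilon}|X_{t+\varepsilon}-X_t|^2dt\le C\varepsilon ,
\]
which bounds $\E\|X\|^2_{H^{1/4}(0,T)}$ uniformly on $\mathfrak P$. This Sobolev space embeds compactly in $L^2$. The other variables have fixed laws or compact ranges. Thus $\mathfrak P$ is compact.

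\emph{Fixed point.} We use Minty's argument. The map $P'\mapsto\Lambda(P,P')$ is affine and lower semicontinuous. Indeed, $\int L(u_t)dt$ is weakly lower semicontinuous, $\int u_t\cdot X_tdt$ is continuous, and the law of $B$ is fixed. By (A4),
\begin{equation}\label{mono}
\Lambda(P,P')+\Lambda(P',P)\le\Lambda(P,P)+\Lambda(P',P').
\end{equation}
The sets $A(P')=\{P\in\mathfrak P:\Lambda(P',P)\le\Lambda(P',P')\}$ are compact. Every convex combination $P=\sum_i\theta_iP_i$ belongs to some $A(P_i)$. Otherwise we would have
\[
\sum_{i,j}\theta_i\theta_j\big(\Lambda(P_i,P_j)-\Lambda(P_i,P_i)\big)>0,
\]
which contradicts \eqref{mono} after symmetrizing in $i$ and $j$. By the Knaster--Kuratowski--Mazurkiewicz lemma in the form of \cite[Lemma 1]{Fan61}, compact sets with this covering property have a common point $\hat P$.

Given $P'$, let $P_\theta=(1-\theta)\hat P+\theta P'$ with $0<\theta\le1$. From $\hat P\in A(P_\theta)$ we get $\Lambda(P_\theta,\hat P)\le\Lambda(P_\theta,P')$. Since $\mu^{P_\theta}=(1-\theta)\mu^{\hat P}+\theta\mu^{P'}$, assumption (A3) allows us to let $\theta\to0$.
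\end{proof}

\end{document}
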